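# THE BEST RESTRICTED ISOMETRY THRESHOLD OVER TIGHT FRAMES AND CONVEX PENALTIES

Claude

*Autonomous unpublished manuscript*

**Abstract**

For $t\ge4/3$, the condition $\delta_{tk}<\sqrt{1-1/t}$ on the restricted isometry constant adapted to a tight frame $D$ is sharp when $D$ is an orthonormal basis. We ask how far it can be relaxed if both the frame and a convex penalty, independent of the measurement matrix, may be chosen freely, and every signal $Dx$ with $x$ $k$-sparse must be recovered. Fix integers $k$ and $tk$, and let the dimension $n$ tend to infinity. For $t\ge4/3$, no tight frame with $o(n^{1+1/(tk)})$ vectors improves the constant in the limit. For $t\ge2$, $tk\ge3$ and an integer $p\ge2$, the best threshold among tight frames with at most $d_n$ vectors tends to exactly $\sqrt{1-1/(pt)}$, provided that $d_n/n^p\to\infty$ and $d_n=o(n^{p+1/(tk)})$. Finally, for an integer $t\ge2$, a single tight frame with $\exp(n^{o(1)})$ vectors has threshold at most $2t/(2t+1)+o(1)$ at all but a vanishing fraction of the sparsity levels $k=(t+1)^j\le n$.

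2020 *Mathematics subject classification*: primary 94A12; secondary 42C15, 90C25.

*Keywords and phrases*: compressed sensing, $D$-restricted isometry property, tight frames, convex penalties, sharp thresholds.

## 1. Introduction

In compressed sensing, a signal $f\in\mathbb R^n$ is estimated from measurements $y=Af+z$, where $A\in\mathbb R^{m\times n}$ and $\|z\|_2\le\epsilon$. Many signals have a short expansion in a tight frame, that is, in the columns $g_1,\dots,g_d$ of a matrix $D\in\mathbb R^{n\times d}$ with $DD^*=I$. Writing $\Sigma_k$ for the set of vectors with at most $k$ nonzero entries, these are the signals in $D\Sigma_k$. Candès *et al.* [3] studied the program

$$\hat f\in\operatorname*{argmin}_{\tilde f\in\mathbb R^n}R(\tilde f)\quad\text{subject to }\|A\tilde f-y\|_2\le\epsilon \tag{1.1}$$

with the $l_1$-analysis penalty $R(f)=\|D^*f\|_1$, under the following hypothesis.

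**Definition 1.1** ($D$-RIP). The constant $\delta_s(A)$ is the least $\delta\ge0$ such that $\big|\|Av\|_2^2-\|v\|_2^2\big|\le\delta\|v\|_2^2$ for all $v\in D\Sigma_s$. When $D=I$ we denote it by $\delta^I_s(A)$.

They proved that $\delta_{2k}<0.08$ gives stable recovery when $D^*f$ is nearly $k$-sparse. The constant was raised to $0.4931$ by Li and Lin [7]. Wu and Li [12], and also Zhang and Li [13], obtained the condition $\delta_{tk}<\sqrt{1-1/t}$, which Cai and Zhang [2] had established for $D=I$. For $D=I$ and $t\ge4/3$, this condition is sharp by the examples of Davies and Gribonval [4] for $t=2$ and of Cai and Zhang [2] in general. Traonmilin, Gribonval and Vaiter [11] showed that, for ordinary sparse vectors, the $l_1$-norm is optimal among coercive continuous convex penalties with respect to several RIP-based criteria. Sufficient conditions for a given model and penalty are developed in [10].

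Wu and Li assert without proof that, for $t\ge4/3$, the condition is sharp for *every* tight frame [12, Remark 3.2(c)]. As a statement about $l_1$-analysis and sparse $D^*f$, this already fails for a repeated basis (see Corollary 3.4). It does, however, raise the question of whether any frame is better than an orthonormal basis for the signals that it represents sparsely. We allow every convex penalty.

**Definition 1.2.** A penalty $R$ *recovers* $f$ from $A$ if $f$ is the unique solution of (1.1) with $y=Af$ and $\epsilon=0$. The *threshold* $\Theta(D;k,s)$ is the supremum of those $\delta\in[0,1)$ for which some convex $R:\mathbb R^n\to\mathbb R$ recovers every $f\in D\Sigma_k$ from every $A$ with $\delta_s(A)\le\delta$.

The penalty may depend on $D$, $k$, $s$ and $\delta$, but not on $A$. The class $D\Sigma_k$ contains the signals with $k$-sparse $D^*f$ and is in general larger.

Our main result, Theorem 3.3, shows that for fixed $k$ and $s=tk\ge\max\{2k,3\}$, the best threshold over tight frames with about $n^p$ vectors tends to

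$$\sqrt{1-\frac1{pt}},\qquad p=1,2,3,\dots.$$

For $p=1$ this holds for all $t\ge4/3$. Thus the assertion of Wu and Li becomes true for $D\Sigma_k$, as a limit on all convex penalties, if the redundancy $d/n$ is small. In the other direction, for each $k\ge2$ there are frames of polynomial size for which $\delta_{2k}\le0.99$ suffices for stable convex recovery. These frames are built for one value of $k$. Theorem 3.5 shows that no frame with $\exp(n^{o(1)})$ vectors can reach even $\delta_{2k}\le0.81$ at most of the levels $k=3^j\le n$. The sharpness results for this condition that we know of concern $D=I$, whereas the upper bounds here apply to every frame of the stated size.

Section 2 contains the lemmas, and Section 3 contains the theorems and their proofs.

We write $x_{[k]}$ for a best $k$-term approximation of $x$, $x_T$ for the restriction of $x$ to $T$, and $\|x\|_0$ for the number of its nonzero entries. The orthogonal projection onto a subspace $L$ is $Q_L$, the operator norm is $\|\cdot\|$, and $a_+=\max\{a,0\}$.

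## 2. Some preliminary lemmas

We start from the theorem of Cai and Zhang [2, Theorem 1.1].

**Lemma 2.1.** *If $S\ge4k/3$ and $\delta_S^I(B)<\sqrt{1-k/S}$, then the $l_1$-norm recovers every $k$-sparse vector from $B$.*

We need it in the following robust form.

**Lemma 2.2.** *Let $S\ge4k/3$ and $\delta^I_S(B)\le\delta<\sqrt{1-k/S}$. Let $\Delta(b)$ be either $\|b_{T^c}\|_1-\|b_T\|_1$ with $|T|\le k$, or $\|b_{\Omega^c}\|_1$ with $|\Omega|\le S$. Then*

$$\|b\|_1\le C\big(\|Bb\|_2+\Delta(b)_+\big)\quad\text{for all }b,$$

*where $C$ depends only on $k$, $S$ and $\delta$.*

*Proof.* Suppose first that $b\ne0$ and $\Delta(b)\le0$. In the second case $b$ is $S$-sparse and the claim is immediate. In the first case, put

$$B'=B-\frac{Bb\,\operatorname{sgn}(b)^*}{\|b\|_1},\qquad\gamma=\frac{\sqrt S\,\|Bb\|_2}{\|b\|_1}.$$

Then $B'b_T=B'(-b_{T^c})$, so the $l_1$-norm does not recover $b_T$ from $B'$. By Lemma 2.1,

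$$\sqrt{1-k/S}\le\delta_S^I(B')\le\delta+2\sqrt2\gamma+\gamma^2.$$

This bounds $\gamma$ from below, as required.

In general, shrink the entries of $b$ outside $T$ or $\Omega$ to obtain $b'$ with $\Delta(b')\le0$ and $\|b-b'\|_1=\Delta(b)_+$. Apply the first part to $b'$ and use $\|B(b-b')\|_2\le\sqrt2\|b-b'\|_1$. □

The examples in [2, 4] approach the critical constant as $k\to\infty$. Since $k$ will be fixed, we use a variant which reaches it exactly.

**Lemma 2.3.** *Let $S\ge4k/3$ and $r=S-k$. There is a matrix $B$ with $k+3r$ columns such that $\|B\|^2\le3$, $\delta_S^I(B)\le\sqrt{1-k/S}$ and $B(\mathbf 1_k,-\frac k{3r}\mathbf 1_{3r})=0$.*

*Proof.* For $x\in\mathbb R^k$ and $w\in\mathbb R^{3r}$ with means $\bar x$ and $\bar w$, define $B$ by

$$\|B(x,w)\|_2^2=\frac1S\Big(\sum_ix_i+\sum_jw_j\Big)^2+\frac k{2r}\|x-\bar x\mathbf 1\|_2^2+\frac32\|w-\bar w\mathbf 1\|_2^2 .$$

The stated vector is in the kernel. The three terms act on mutually orthogonal subspaces, and $k\le3r$, so $\|B\|^2\le3$.

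Put $\delta=\sqrt{r/S}\ge1/2$. Restrict the form to a support with $k-i$ indices in the first block and $r+i$ in the second. Vectors lying in one block and having zero sum are eigenvectors, with eigenvalue $k/(2r)=(1-\delta^2)/(2\delta^2)$ or $3/2$. Both numbers lie in $[1-\delta,1+\delta]$.

On the normalised indicator vectors of the two parts of the support, $B^*B-I$ has the matrix

$$\begin{pmatrix}\mu&\nu\\\nu&-\mu\end{pmatrix},\qquad \mu=\frac i{2r}-\frac{r+i}S,\qquad\nu=\frac{\sqrt{(k-i)(r+i)}}S .$$

(If $i=k$, only the last entry occurs.) Since $4r\ge S$, the square of each eigenvalue is

$$\mu^2+\nu^2=\frac rS-\frac{i^2(4r-S)}{4r^2S}\le\delta^2. \qquad\square$$

The last two lemmas produce the penalty for our construction. Call a matrix $P$ *$k$-generic* if one of the following holds:

- any $2k$ of its columns are independent;
- any $2k-1$ of its columns are independent, and the spans of any three pairwise disjoint sets of $k$ columns have no nonzero vector in common.

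**Lemma 2.4.** *If $P$ is $k$-generic, there is a constant $K$ with the following property. For each $c\in\Sigma_k$ there is a set $W$ of at most $2k$ indices, empty if $\|c\|_0<k$, such that every $c'\in\Sigma_k$ satisfies*

$$\|c-c'\|_1\le K\|P(c-c')\|_1\qquad\text{or}\qquad\operatorname{supp}(c-c')\subset W.$$

*Proof.* If any $2k$ columns are independent, take $W=\emptyset$. Otherwise choose $K_0$ with $\|v\|_1\le K_0\|Pv\|_1$ on $\Sigma_{2k-1}$, and let $K\ge2K_0$. Call $c'$ a *rival* of $c$ if the displayed inequality fails. In that case $c$ and $c'$ have disjoint supports of size exactly $k$. It suffices to show that, for large $K$, all rivals of any given $c$ have the same support.

If not, then along a sequence $K\to\infty$ there are vectors $c$ with $\|c\|_1=1$ and rivals $c',c''$. We may assume that their supports $J,J',J''$ are fixed, with $J'\ne J''$. The rivals are bounded, because

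$$\|c'\|_1\le K_0\|Pc'\|_1\le K_0\|Pc\|_1+\tfrac12(1+\|c'\|_1).$$

Passing to limits gives $Pc=Pc'=Pc''\ne0$. By genericity, $J'\cap J''\neq\emptyset$. Then $c'-c''\in\Sigma_{2k-1}$, so $c'=c''$, and this vector is supported on $J'\cap J''$, which has fewer than $k$ elements. Hence $c-c'\in\Sigma_{2k-1}$ and $c=c'$. This is impossible, since $c\ne0$ and $J\cap J'=\emptyset$. □

The next proof combines McShane's extension formula [8] with the standard representation of a minimum of convex functions as a difference of convex functions.

**Lemma 2.5.** *Let $P\in\mathbb R^{q\times l}$ be $k$-generic, and let $H\in\mathbb R^{N\times l}$ have $p$-sparse columns with entries in $[-1,1]$. There is a norm $R_0$ on $\mathbb R^q\times\mathbb R^N$ such that, for each $c\in\Sigma_k$, there is a set $\Omega$ with $|\Omega|\le2kp$ and*

$$R_0(Pc,Hc+b)-R_0(Pc,Hc)\ge\|b_{\Omega^c}\|_1\qquad(b\in\mathbb R^N). \tag{2.1}$$

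*If $\|c\|_0<k$, then $\Omega=\emptyset$ and equality holds.*

*Proof.* Take $K$ and $W$ from Lemma 2.4. Let $\Omega$ be the union of the supports of the columns of $H$ indexed by $W$. Then

$$|(H(c-c'))_j|\le K\|P(c-c')\|_1\qquad(c'\in\Sigma_k,\ j\notin\Omega). \tag{2.2}$$

For $j\le N$ and each set $J$ of $k$ indices, put

$$\phi_{j,J}(a)=\inf_{\operatorname{supp}c'\subset J}\big\{K\|a-Pc'\|_1-(Hc')_j\big\},\qquad\phi_j=\min_J\phi_{j,J}.$$

By (2.2) with $c=0$, we have $\phi_{j,J}(a)\ge-K\|a\|_1$. Thus $\phi_{j,J}$ is finite, and it is sublinear (convex and positively homogeneous). Consequently $\phi_j=\alpha_j-\beta_j$, where

$$\alpha_j=\sum_J\phi_{j,J},\qquad\beta_j=\max_J\sum_{J'\ne J}\phi_{j,J'}$$

are sublinear. Define

$$R_0(a,w)=\|a\|_1+\sum_{j=1}^N\sum_\pm\max\{\pm w_j+\alpha_j(\pm a),\ \beta_j(\pm a)\}.$$

The double sum is even and sublinear, so it is a seminorm. Since $R_0(0,w)=\|w\|_1$, it follows that $R_0$ is a norm. Moreover, for a function $\psi$ of $a$ alone,

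$$R_0(a,w)=\psi(a)+\sum_{j=1}^N\sum_\pm\big(\pm w_j+\phi_j(\pm a)\big)_+ .$$

Taking $c'=\pm c$ in the infimum gives $\phi_j(\pm Pc)\le\mp(Hc)_j$ for every $j$. By (2.2), equality holds for $j\notin\Omega$. Therefore, at $(Pc,Hc)$ all terms of the last double sum vanish. At $(Pc,Hc+b)$, each $j\notin\Omega$ contributes exactly $|b_j|$, and the other terms are nonnegative. □

## 3. Main results

We begin with a bound for every frame and every penalty. For the standard basis, the idea of choosing a sparse vector on which the penalty is largest appears in [11].

**Theorem 3.1.** *Let $k,s,S$ be positive integers with $S\ge4k/3$, and let $0<\eta\le1/10$. Let $D$ be any $n\times d$ tight frame with*

$$d^{\,s}\le\Big(\frac{\eta^2n}{50S^2}\Big)^{S+1}. \tag{3.1}$$

*For every convex $R$ there are a matrix $A$ with $\delta_s(A)\le\sqrt{1-k/S}+11\eta$ and a signal $f\in D\Sigma_k$ that $R$ does not recover from $A$. In particular, $\Theta(D;k,s)\le\sqrt{1-k/S}+11\eta$.*

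*Proof.* Since $d\ge n$, condition (3.1) forces $s\le S$ and $\eta^2n\ge50S^2$. Put $r=S-k$ and $M=k+3r\le3S$.

Let $u$ be the random vector equal to $g_i/\|g_i\|_2$ with probability $\|g_i\|_2^2/n$. Tightness gives $\mathbb E\,uu^*=I/n$. Let $U$ be the matrix whose columns $u_1,\dots,u_M$ are independent copies of $u$. Then $\mathbb E\|U^*U-I\|_F^2=M(M-1)/n$, so

$$\mathbb P(\|U^*U-I\|>\eta)\le9/50.$$

Let $L$ be spanned by $s$ columns of $D$. Then $\mathbb E\|Q_Lu\|_2^2\le s/n$, and so $\mathbb P(\|Q_Lu\|_2^2>\eta^2/M)\le sM/(\eta^2n)$. The probability that, for some such $L$, more than $S$ of the $u_i$ satisfy $\|Q_Lu_i\|_2^2>\eta^2/M$ is at most

$$d^{\,s}\binom M{S+1}\Big(\frac{sM}{\eta^2n}\Big)^{S+1}\le d^{\,s}\Big(\frac{9eS^2}{\eta^2n}\Big)^{S+1}\le2^{-S-1}.$$

We may therefore fix $U$ with the following two properties:

1. $\|U^*U-I\|\le\eta$;
2. for each unit vector $v\in D\Sigma_s$, the vector $U^*v$ is within Euclidean distance $\eta$ of its restriction $c'$ to some $S$ coordinates.

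Relabel the $u_i$ so that $f=u_1+\dots+u_k$ maximises $R$ among all sums of $k$ of these vectors with distinct indices. The vector $f'=\frac k{3r}\sum_{i>k}u_i$ is an average of such sums, because $3r\ge k$. Hence $R(f')\le R(f)$. By property 1, $f'\ne f$.

With $B$ from Lemma 2.3, define

$$Av=(Bc,\ v-Uc),\qquad\text{where }c=(U^*U)^{-1}U^*v.$$

Then $Af=Af'$, so $R$ does not recover $f$.

It remains to estimate $\delta_s(A)$. For a unit vector $v\in D\Sigma_s$, properties 1 and 2 give

$$\|c\|_2\le(1-\eta)^{-1/2},\qquad\|c'\|_2\le(1+\eta)^{1/2},\qquad\|c-c'\|_2\le\eta(1+\|c\|_2).$$

Since $Uc$ is the projection of $v$ onto the range of $U$, and $\|B^*B-I\|\le2$,

$$\begin{aligned}\big|\|Av\|_2^2-1\big|&=\big|\|Bc\|_2^2-\|Uc\|_2^2\big|\\&\le\big|\|Bc'\|_2^2-\|c'\|_2^2\big|+2\|c-c'\|_2\|c+c'\|_2+\eta\|c\|_2^2\\&\le\sqrt{1-k/S}+11\eta .\qquad\square\end{aligned}$$

Next we construct frames that attain this bound. We add to a basis many vectors lying very near a subspace of dimension $s-1$. A suitable combination of $s$ of them cancels in that subspace and exposes a vector with $ps$ nonzero entries. Combinations of $k$ of them stay near the subspace, and Lemma 2.5 supplies a norm that recovers them exactly.

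**Theorem 3.2.** *Let $k,p,s$ be positive integers with $s\ge\max\{2k,3\}$, and let $0\le\delta<\sqrt{1-k/(ps)}$. There is a constant $C=C(k,p,s,\delta)$ such that, for every $n\ge(p+1)s$, there are an $n\times d$ tight frame $D$ with $d\le Cn^p$ and a norm $R$ with the following property. If $\delta_s(A)\le\delta$, $f=Dx$ and $\|y-Af\|_2\le\epsilon$, then every solution of (1.1) satisfies*

$$\|\hat f-f\|_2\le C\big(\epsilon+\|x-x_{[k]}\|_1\big). \tag{3.2}$$

*Proof.* Put $q=s-1$ and $N=n-q\ge ps$. Fix $0<\tau<1/2$ so that

$$\delta':=\frac{\delta+\tau}{1-2\tau^2}<\sqrt{1-\frac k{ps}},$$

and put $\sigma=\tau/(3\sqrt{ps})$.

*Step 1: the frame and the norm.* Let $\mathcal N$ be the set of $p$-sparse vectors in $\mathbb R^N$ with entries in $\sigma\mathbb Z\cap[-1,1]$. Then $|\mathcal N|\le(3N/\sigma)^p$. We define matrices $H$ and $P$ with columns indexed by $\{1,\dots,s\}\times\mathcal N$. A set of indices of the form $\{(1,\nu_1),\dots,(s,\nu_s)\}$ is called a *transversal*.

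Column $(j,\nu)$ of $H$ is $\nu$. Column $(j,\nu)$ of $P$ is a small perturbation of $v_j\in\mathbb R^q$, where $v_1,\dots,v_q$ is the standard basis and $v_s=-(v_1+\dots+v_q)$. If the perturbations are small enough, then:

(T) the columns of $P$ in each transversal span $\mathbb R^q$, and they satisfy a linear relation whose $s$ coefficients lie in $[1-\sigma,1+\sigma]$.

We also choose the perturbations so that $P$ is $k$-generic. Independence of any $q$ columns holds outside a proper algebraic set, and this suffices when $s>2k$. When $s=2k$, we need in addition that

$$\begin{pmatrix}P_J&-P_{J'}&0\\P_J&0&-P_{J''}\end{pmatrix}$$

be injective for all pairwise disjoint $k$-sets $J,J',J''$. This too holds outside a proper algebraic set. Indeed, $k\ge2$ gives $3(k-1)\ge2k-1$, so there are three $k$-dimensional subspaces of $\mathbb R^{2k-1}$ whose orthogonal complements span the space.

Replacing $P$ by $(PP^*)^{-1/2}P$ preserves these properties, so we may assume that $PP^*=I$. Take $R_0$ from Lemma 2.5. For $\lambda>0$, define

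$$D_0=\begin{pmatrix}P&0\\\lambda H&I_N\end{pmatrix},\qquad R_\lambda(a,w)=R_0(\lambda a,w),\qquad\Gamma=(D_0D_0^*)^{-1/2},$$

and put $D=\Gamma D_0$ and $R=R_\lambda\circ\Gamma^{-1}$. Then $D$ is a tight frame with $N+s|\mathcal N|\le Cn^p$ columns.

We shall choose $\lambda$ small, depending on $P$, $H$ and $R_0$ but not on $A$ or $x$. As $\lambda\to0$, we have $\Gamma\to I$. Hence, for small $\lambda$, we have $\|\Gamma\|\le2$, and $\delta_s(A)\le\delta$ implies that $A'=A\Gamma$ satisfies

$$\big|\|A'v\|_2^2-\|v\|_2^2\big|\le(\delta+\tau)\|v\|_2^2\qquad(v\in D_0\Sigma_s). \tag{3.3}$$

For small $\lambda$, every column of $D_0$ also has $R_\lambda$-norm at most one, so that

$$R_\lambda(D_0v)\le\|v\|_1\quad\text{for all }v. \tag{3.4}$$

*Step 2: the order rises from $s$ to $ps$.* We claim that

$$\big|\|A'(a,w)\|_2^2-\|(a,w)\|_2^2\big|\le\delta'\|(a,w)\|_2^2\qquad(a\in\mathbb R^q,\ w\in\Sigma_{ps}). \tag{3.5}$$

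Fix a set $\Lambda$ of $ps$ indices, and let $v=(a,w)$ be a unit vector in $V=\mathbb R^q\times\mathbb R^\Lambda$. Split $w$ into $s$ disjointly supported $p$-sparse pieces. Round their entries towards zero to obtain $\nu_1,\dots,\nu_s\in\mathcal N$.

On the corresponding transversal, let $c^0$ be the relation given by (T), and let $c^1$ be the solution of $Pc^1=a$ of least norm. Then $Pc^0=0$ and $\|Hc^0-w\|_2\le2\sigma\sqrt{ps}=2\tau/3$. There are finitely many transversals, so $\lambda\|Hc^1\|_2\le\tau/3$ for small $\lambda$, uniformly in $v$. The vector

$$v'=D_0(c^1+\lambda^{-1}c^0,\,0)=(a,\ Hc^0+\lambda Hc^1)$$

therefore lies in $V\cap D_0\Sigma_s$ and satisfies $\|v-v'\|_2\le\tau$.

Apply this to a unit eigenvector $v$ of the form $\|A'\cdot\|_2^2-\|\cdot\|_2^2$ on $V$ whose eigenvalue has the largest modulus $\mu$. The angle $\theta$ between $v$ and $v'$ satisfies $\sin\theta\le\tau$. By (3.3),

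$$\delta+\tau\ge\mu(\cos^2\theta-\sin^2\theta)\ge\mu(1-2\tau^2).$$

This proves (3.5).

*Step 3: removal of the first $q$ coordinates.* We project them out, as in partial sparse recovery [1]. Let $\Pi$ be the projection onto the orthogonal complement of $A'(\mathbb R^q\times\{0\})$, and put $Bb=\Pi A'(0,b)$. Since $\|Bb\|_2=\min_a\|A'(a,b)\|_2$, inequality (3.5) gives $\delta^I_{ps}(B)\le\delta'$.

For any $h=(a,b)$, we have $\|Bb\|_2\le\|A'h\|_2$ and, again by (3.5),

$$\sqrt{1-\delta'}\,\|a\|_2\le\|A'(a,0)\|_2\le\|A'h\|_2+\sqrt2\|b\|_1 .$$

Lemma 2.2 with $S=ps$ now yields

$$\|h\|_2\le C_1\big(\|A'h\|_2+\Delta(b)_+\big) \tag{3.6}$$

for either type of $\Delta$, where $C_1$ depends only on $k,p,s$ and $\delta'$.

*Step 4: recovery.* Write $x_{[k]}=(c,\xi)$ according to the two blocks of columns, and put

$$f_0=D_0x_{[k]}=(Pc,\ \lambda Hc+\xi).$$

Apply Lemma 2.5 to $\lambda c$. If $\xi=0$, take $\Delta(b)=\|b_{\Omega^c}\|_1$, noting that $|\Omega|\le2kp\le ps$. If $\xi\ne0$, then $\|c\|_0<k$, so equality holds in (2.1) with $\Omega=\emptyset$. In this case take $T=\operatorname{supp}\xi$ and

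$$\Delta(b)=\|b_{T^c}\|_1-\|b_T\|_1\le\|\xi+b\|_1-\|\xi\|_1 .$$

In both cases, for every $h=(a,b)$,

$$R_\lambda(f_0+h)-R_\lambda(f_0)\ge\Delta(b)-\lambda R_0(a,0).$$

Choose $\lambda$ so small that $C_1\lambda R_0(a,0)\le\|a\|_2/2$ for all $a$. Then (3.6) gives

$$\|h\|_2\le2C_1\Big(\|A'h\|_2+\big(R_\lambda(f_0+h)-R_\lambda(f_0)\big)_+\Big). \tag{3.7}$$

Finally, take $h=\Gamma^{-1}(\hat f-f)$. Then $\|A'h\|_2\le2\epsilon$. From $R(\hat f)\le R(f)$ and (3.4),

$$R_\lambda(f_0+h)\le R(\hat f)+\|x-x_{[k]}\|_1\le R_\lambda(f_0)+2\|x-x_{[k]}\|_1 .$$

Substituting in (3.7) and using $\|\Gamma\|\le2$ proves (3.2). □

The two theorems match, which gives the main result.

**Theorem 3.3.** *Fix positive integers $k$, $p$ and $s=tk$. Assume that $t\ge4/3$ if $p=1$, and that $s\ge\max\{2k,3\}$ if $p\ge2$. If $d_n/n^p\to\infty$ and $d_n=o(n^{p+1/s})$, then*

$$\lim_{n\to\infty}\ \sup_D\ \Theta(D;k,tk)=\sqrt{1-\frac1{pt}},$$

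*where the supremum is over all tight frames for $\mathbb R^n$ with at most $d_n$ vectors.*

*Proof.* Since $d_n^{\,s}=o(n^{ps+1})$, condition (3.1) holds with $S=ps$ for each fixed $\eta$ and all large $n$. This gives the upper bound. For the lower bound, use $D=I$ and Lemma 2.1 if $p=1$. If $p\ge2$, use Theorem 3.2, whose frame has at most $d_n$ vectors for each fixed $\delta$ and all large $n$. □

Theorem 3.1 also limits improvements of [12, Theorem 3.1] in its own setting, with $l_1$-analysis and sparse $D^*f$. Call a tight frame *$\kappa$-local* if it has no zero column and every column of $D^*D$ is $\kappa$-sparse.

**Corollary 3.4.** *Fix positive integers $\kappa$, $k$ and $tk$, with $\kappa\mid k$ and $\kappa t\ge4/3$, and fix $\eta>0$. For all large $n$, every $\kappa$-local tight frame admits a matrix $A$ with*

$$\delta_{tk}(A)\le\sqrt{1-1/(\kappa t)}+\eta$$

*from which $l_1$-analysis fails to recover some $f$ with $D^*f\in\Sigma_k$. For the $\kappa$-local frame $D=\kappa^{-1/2}[\,I\ \cdots\ I\,]$, the condition $\delta_{tk}(A)<\sqrt{1-1/(\kappa t)}$ ensures recovery of all such $f$.*

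*Proof.* A greedy choice produces at least $d/\kappa$ pairwise orthogonal columns, so $d\le\kappa n$. If $f\in D\Sigma_{k/\kappa}$, then $D^*f\in\Sigma_k$. The first claim therefore follows from Theorem 3.1 at sparsity $k/\kappa$, with $S=s=tk$ and $R(f)=\|D^*f\|_1$.

For the repeated basis, $\delta_s=\delta_s^I$ and $\|D^*f\|_1=\sqrt\kappa\|f\|_1$. Also, $D^*f\in\Sigma_k$ exactly when $f\in\Sigma_{k/\kappa}$. The second claim is then Lemma 2.1. □

Our last theorem shows that a large gain is confined to few sparsity levels, even for frames of far more than polynomial size. The proof uses Maurey's empirical method [9] and a pigeonhole argument over scales in the spirit of James [6].

**Theorem 3.5.** *Let $t\ge2$ be an integer and let $\eta>0$. There is a constant $C=C(t,\eta)$ such that every $n\times d$ tight frame satisfies*

$$\Theta(D;k,tk)\le\frac{2t}{2t+1}+\eta$$

*for all but at most $C\log\ell$ of the powers $k=(t+1)^j\le n/(C\ell)$, where $\ell=\log(16d)$.*

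*Proof.* Put $b=t+1$, and let $\rho>0$ be small in terms of $t$ and $\eta$. Implied constants below depend only on $t$. We take $C\ge8/\rho^2$, and we may assume that $n\ge16$.

Let $\|\cdot\|_{(i)}$ be the norm whose unit ball is the convex hull of the unit vectors of $D\Sigma_i$. Its dual norm is

$$N_i(w)=\max\{\langle w,v\rangle:v\in D\Sigma_i,\ \|v\|_2=1\}.$$

If $\|v\|_{(k)}=1$, then $v=\mathbb Eu$ for a finitely supported random unit vector $u\in D\Sigma_k$. For independent copies $u_i$ of $u$,

$$\|bv\|_{(bk)}\le\mathbb E\|u_1+\dots+u_b\|_2\le(b+b^2\|v\|_2^2)^{1/2}.$$

By homogeneity, for all $v$,

$$b\|v\|_{(bk)}^2\le\|v\|_{(k)}^2+b\|v\|_2^2. \tag{3.8}$$

*Step 1: choice of the level.* Let $G$ be a standard Gaussian vector in $\mathbb R^n$. If $\dim L\le i$, then $\mathbb E\exp(\|Q_LG\|_2^2/4)\le2^{i/2}$, so

$$\mathbb P(\|Q_LG\|_2^2>4i\ell)\le2^{i/2}(16d)^{-i}.$$

Sum this over all $i\ge1$ and the at most $d^{\,i}$ spans of $i$ columns. The total is less than $1/10$. Also, $\mathbb P(\|G\|_2^2<n/2)\le8/n\le1/2$. Hence there is a unit vector $v_0$ with $N_i(v_0)^2\le8i\ell/n$ for all $i$.

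Put $a_j=b^j\|v_0\|_{(b^j)}^2$. Duality gives $a_j\ge n/(8\ell)$. Tightness and the Cauchy–Schwarz inequality give

$$a_0^{1/2}\le\sum_i|\langle v_0,g_i\rangle|\,\|g_i\|_2\le\sqrt n .$$

By (3.8), $a_{j+1}\le a_j(1+8\ell b^{j+1}/n)$. Consider those $j\ge0$ with $b^j\le\rho^2n/(8\ell)$. The product of the factors $1+8\ell b^{j+1}/n$ over this range is at most $\exp(2b\rho^2)\le e$. It follows that $a_{j+1}<(1-\rho)a_j$ for at most $\rho^{-1}\log(8e\ell)$ of these $j$. For large $C$, this number is at most $C\log\ell$.

Fix any other $j$ in the range, and put $k=b^j$ and $\bar u=v_0/\|v_0\|_{(k)}$. Then $\|\bar u\|_2\le\rho$ and $\|\bar u\|_{(bk)}^2\ge(1-\rho)/b$. Write $\bar u=\mathbb Eu$ as above. By duality there is $w$ with

$$\langle w,\bar u\rangle=1,\qquad N_{bk}(w)^2\le b/(1-\rho). \tag{3.9}$$

*Step 2: bounds on $w$.* Let $1\le i\le t$, let $v\in D\Sigma_{ik}$ be a unit vector, and put $\gamma=\langle w,v\rangle=O(1)$. The random vector

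$$V=\gamma v+u_1+\dots+u_{b-i}$$

lies in $D\Sigma_{bk}$. With $X=\gamma^2+b-i\ge1$, we have $\mathbb E\langle w,V\rangle=X$ and $\mathbb E\|V\|_2^2=X+O(\rho)$. By (3.9), $X^2\le(X+O(\rho))\,b/(1-\rho)$, so $\gamma^2\le i+O(\rho)$. In particular,

$$N_k(w)\le1+O(\rho),\qquad N_{tk}(w)^2\le t+O(\rho). \tag{3.10}$$

Markov's inequality for $N_k(w)-\langle w,u\rangle$ shows that $\langle w,u\rangle<1-\sqrt\rho$ with probability $O(\sqrt\rho)$. Condition on the complementary event, and let $f'$ be the conditional mean of $u$. Then $\|f'\|_2=O(\sqrt\rho)$ and $\langle w,f'\rangle=1+O(\sqrt\rho)$.

Given a convex $R$, some value $f$ of the conditioned vector satisfies $R(f')\le R(f)$. This $f$ is a unit vector in $D\Sigma_k$ with $\langle w,f\rangle=1+O(\sqrt\rho)$.

*Step 3: the matrix.* Define

$$A_0v=\Big(v-\langle v,f\rangle f,\ \sqrt{\tfrac2{2t+1}}\,\langle w,v\rangle\Big).$$

Let $v\in D\Sigma_{tk}$ be a unit vector, and write $v=\alpha f+v^\perp$ with $v^\perp\perp f$. Then

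$$(2t+1)\big(\|A_0v\|_2^2-1\big)=2\langle w,v\rangle^2-(2t+1)\alpha^2. \tag{3.11}$$

By (3.10), this is at most $2t+O(\rho)$.

For a lower bound, note that the span of $f$ and $v$ lies in $D\Sigma_{bk}$. By (3.9), the projection of $w$ onto this span has squared norm at most $t+1+O(\rho)$. Therefore $\langle w,v^\perp\rangle^2\le(t+O(\sqrt\rho))\|v^\perp\|_2^2$, and so

$$\langle w,v\rangle=\alpha+\sqrt t\,\beta+O(\sqrt\rho)\quad\text{for some }\beta\text{ with }\alpha^2+\beta^2\le1 .$$

Now

$$2(\alpha+\sqrt t\beta)^2-(2t+1)\alpha^2+2t(\alpha^2+\beta^2)=(\alpha+2\sqrt t\beta)^2\ge0 .$$

Thus (3.11) is at least $-2t-O(\sqrt\rho)$, and $\delta_{tk}(A_0)\le2t/(2t+1)+O(\sqrt\rho)$.

The vector $h=f-f'$ satisfies $\|h\|_2=1+O(\sqrt\rho)$ and $\|A_0h\|_2=O(\sqrt\rho)$. Put $A=A_0(I-hh^*/\|h\|_2^2)$. Then $\|A-A_0\|=O(\sqrt\rho)$, so $\delta_{tk}(A)\le2t/(2t+1)+\eta$ for small $\rho$. Since $Af=Af'$ and $R(f')\le R(f)$, the penalty $R$ does not recover $f$ from $A$. □

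**Remark 3.6.**

(a) The matrices in Theorems 3.1 and 3.5 can be given few rows. Multiplying on the left by a suitable Gaussian matrix with $O(\eta^{-2}s\log(2d))$ rows increases $\delta_s$ by at most $\eta$ (see [3]) and can only enlarge the kernel.

(b) Theorem 3.1 allows $k$ to grow. For fixed $t\ge4/3$, $k=n^{o(1)}$ and $d=n^{p+o(1)}$, it gives $\Theta(D;k,tk)\le\sqrt{1-1/(pt)}+o(1)$.

(c) Taking $x=D^*f$ in (3.2) gives an error bound of the type in [12, Theorem 3.1], with constants depending on $k$ but not on $n$. The larger threshold has a price. By (3.5), the $D$-RIP of order $s$ for our frame contains an ordinary RIP of order $ps$. The frame vectors have unequal norms, and we make no claim about the cost of solving (1.1) with this penalty.

(d) For $t=2$ and $k\ge2$, the limits in Theorem 3.3 for $p=1,2,3$ are $0.707\ldots$, $0.866\ldots$ and $0.912\ldots$, while the constant in Theorem 3.5 is $0.8$. For large $t$, that constant exceeds $\sqrt{1-1/t}$ by only $O(t^{-2})$. We do not know whether it can be lowered to $\sqrt{1-1/t}$. We have also not determined the best threshold for frame sizes between the ranges in Theorem 3.3, or for $p\ge2$ and $s<\max\{2k,3\}$. For $t<4/3$, sufficient conditions for $l_1$-analysis are given in [5].

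## References

[1] A. S. Bandeira, K. Scheinberg and L. N. Vicente, 'On partial sparse recovery', Preprint, 2013.

[2] T. T. Cai and A. Zhang, 'Sparse representation of a polytope and recovery of sparse signals and low-rank matrices', *IEEE Trans. Inform. Theory* **60** (2014), 122–132.

[3] E. J. Candès, Y. C. Eldar, D. Needell and P. Randall, 'Compressed sensing with coherent and redundant dictionaries', *Appl. Comput. Harmon. Anal.* **31** (2011), 59–73.

[4] M. E. Davies and R. Gribonval, 'Restricted isometry constants where $\ell^p$ sparse recovery can fail for $0<p\le1$', *IEEE Trans. Inform. Theory* **55** (2009), 2203–2214.

[5] J. Huang *et al.*, 'New sufficient conditions of signal recovery with tight frames via $l_1$-analysis', Preprint, 2017, arXiv:1710.11124.

[6] R. C. James, 'Uniformly non-square Banach spaces', *Ann. of Math. (2)* **80** (1964), 542–550.

[7] S. Li and J. Lin, 'Compressed sensing with coherent tight frames via $l_q$-minimization for $0<q\le1$', Preprint, 2011, arXiv:1105.3299.

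[8] E. J. McShane, 'Extension of range of functions', *Bull. Amer. Math. Soc.* **40** (1934), 837–842.

[9] G. Pisier, 'Remarques sur un résultat non publié de B. Maurey', *Séminaire d'Analyse Fonctionnelle 1980–1981*, Exp. No. V (École Polytechnique, Palaiseau, 1981).

[10] Y. Traonmilin and R. Gribonval, 'Stable recovery of low-dimensional cones in Hilbert spaces: one RIP to rule them all', *Appl. Comput. Harmon. Anal.* **45** (2018), 170–205.

[11] Y. Traonmilin, R. Gribonval and S. Vaiter, 'A theory of optimal convex regularization for low-dimensional recovery', Preprint, 2021, arXiv:2112.03540.

[12] F.-G. Wu and D.-H. Li, 'The restricted isometry property for signal recovery with coherent tight frames', *Bull. Aust. Math. Soc.* **92** (2015), 496–507.

[13] R. Zhang and S. Li, 'Optimal D-RIP bounds in compressed sensing', *Acta Math. Sin. (Engl. Ser.)* **31** (2015), 755–766.
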